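\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\band}{\mathcal{B}}

\begin{document}

\title{Message-Free Two-Hop Relaying Pools Independent Devices with Polylogarithmic Buffer Overhead, Given Spare Relay Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data collection from $N$ wireless devices is considered, where each report reaches the receiver directly or through one relay. A critically loaded device can need a buffer of order $1/\epsilon$ to lose at most $\epsilon$ data per slot. This paper shows that relaying removes almost all of this cost in a large network, even if no device ever learns the backlog of another. The devices form a cycle, and each passes new data to its successor with probability equal to the square of its own buffer occupancy. Assume that traffic and channels are bounded, i.i.d.\ over time and independent across devices. Then buffers of size $O(\log^6(1/\epsilon)(1+1/(N\epsilon)))$ keep the loss per device within $\epsilon$ of the best static routing that leaves a fixed margin on each relay link. The rule uses no statistics. It extends to every connected relay graph of bounded degree, given a stationary format and routing rule with spare relay capacity. Two converses are proved on a critically loaded ring. Every policy, even a clairvoyant one, needs average backlog $\Omega(\log^{3/2}(1/\epsilon)+1/(N\epsilon))$. Every causal policy whose link flows are nondecreasing, $1/2$-Lipschitz functions of backlog differences needs $\Omega(\epsilon^{-1/3}/\log(1/\epsilon))$, however large $N$ is. This class contains the single-queue form of the fully separable quadratic policy.
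\end{abstract}

\section{Introduction}

This paper asks how much buffer a large population of reporting devices needs when each has a random uplink and can hand data to a neighbor. The setting comes from Supittayapornpong and Neely \cite{SN}, where reports take at most two hops and the control decisions are made separately. Their quadratic policy moves half of the backlog difference across a relay link. It attains the usual tradeoff between a quality gap of $O(1/V)$ and a backlog of $O(V)$ \cite{NeelyBook}, and in simulations it saves a constant amount of backlog over max-weight. The larger question behind that work is how small local decisions can make the queues.

Relays offer a much larger saving in principle. A device whose mean traffic equals its mean uplink rate can need backlog of order $1/\epsilon$ to lose only $\epsilon$ data per slot. If $N$ independent devices shared one queue, order $1/(N\epsilon)$ each would do. Two hops are enough to imitate a shared queue. When every device on a path hands one unit of its \emph{own} data to the next, one unit of backlog moves from the first device to the last, yet no data is relayed twice. This is the chaining principle of \cite{JG}. The difficulty is for a device to know when to take part.

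The standard answer, which goes back to backpressure \cite{TE}, is to balance neighboring queues. We show that Lipschitz balancing needs polynomially large queues on a ring. It acts by diffusion, so an imbalance spread over $\ell$ devices survives for about $\ell^2$ slots. We then give a rule that looks at no neighbor and needs only polylogarithmic queues. Data is relayed in one direction around a cycle, at a rate that is a strictly convex function of the sender's backlog. A surplus then travels faster than a deficit and catches up with it, as in the formation of a shock wave. This cancels imbalances at all length scales at once.

Earlier tradeoff results fix the network. They include the square-root law of \cite{BG}, and the logarithmic bounds of \cite{NeelyFast,Floating}, which rely on nondegeneracy conditions that fail at critical load. For chained systems, \cite{SWZ} shows that sparse connected designs match full pooling in heavy traffic when the network size is fixed. Vanishing delay is obtained in \cite{TX} with expanders of growing degree and a central scheduler.

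The closest earlier work concerns balls and bins on a cycle. The known gap bounds for greedy and averaging rules there are polynomial \cite{PTW,ANS}. Bansal and Feldheim \cite{BF} obtain a polylogarithmic gap with a hierarchical strategy that uses the loads of distant bins. The rule given here has no hierarchy and no messages, and a multiscale construction appears only in its analysis. Local rules with logarithmic buffers are also known for forwarding adversarial traffic along a line to one sink \cite{DLNO,PR}. They compare neighboring backlogs and do not pool random servers.

This paper makes three contributions, all for bounded inputs that are i.i.d.\ over time and independent across devices. (i) On a ring whose static routing has a fixed margin, the new rule needs buffers only a factor $O(\log^6(1/\epsilon))$ above $1+1/(N\epsilon)$. The devices may have different, unknown statistics. (ii) The same order of buffer preserves the information quality of a stationary rule, up to $O(\epsilon)$, on any connected graph of bounded degree with spare relay capacity. (iii) On a critically loaded ring, the new rule is within a polylogarithmic factor of every policy. For $N\ge1/\epsilon$ it is exponentially better there than Lipschitz balancing.

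The model is in Sec.~\ref{sec:model}. Sec.~\ref{sec:alg} gives the rule and its deterministic properties. Sec.~\ref{sec:perf} proves the performance bounds, and Sec.~\ref{sec:limits} proves the converses. Sec.~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

There are $N\ge2$ devices and one receiver station, and time is slotted. The devices form a directed cycle, with indices taken modulo $N$. General graphs are treated in Sec.~\ref{sec:graph}. Write $[x]^+=\max[x,0]$, and let $\|\cdot\|$ be the Euclidean norm.

\subsection{Reports and Channels}

On slot $t$, device $n$ has $A_n(t)$ new data, the size of the format it uses for the current event. Its uplink can carry $U_n(t)$ data. Its relay link to device $n+1$ can carry an amount $C_n(t)\le A_n(t)$ of the new data. Units are chosen so that all three lie in $[0,1]$.

\begin{assumption}\label{as:ind}
The triples $(A_n(t),U_n(t),C_n(t))$ are i.i.d.\ over $t$ and independent across $n$.
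\end{assumption}

The distributions can differ between devices. Define
\[
m_n=\E[A_n(t)-U_n(t)],\qquad c_n=\E[C_n(t)].
\]
Some independence across devices is necessary, since relaying cannot help if all devices see the same input.

\subsection{Relaying and Queues}

Device $n$ relays $R_n(t)\in[0,C_n(t)]$ of its new data and puts the rest in its uplink queue. Relayed data joins the uplink queue of device $n+1$, so every path has at most two hops. The queues start empty and obey
\begin{multline}\label{eq:queue}
Q_n(t+1)=Q_n(t)+A_n(t)-U_n(t)\\
+R_{n-1}(t)-R_n(t)-D_n(t)+I_n(t),
\end{multline}
where $D_n(t)\ge0$ is discarded data and $I_n(t)\ge0$ is unused uplink capacity. The loss and the backlog per device are
\begin{align*}
\bar d&=\limsup_{t\to\infty}\frac1{Nt}\sum_{s<t}\sum_n\E[D_n(s)],\\
\bar Q&=\limsup_{t\to\infty}\frac1{Nt}\sum_{s<t}\sum_n\E[Q_n(s)].
\end{align*}

\subsection{Static Benchmark}

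For a margin $0\le\eta\le\min_nc_n/2$, let $d^*(\eta)$ be the value of
\begin{align}
\text{Minimize}\quad&\frac1N\sum_n[m_n+\phi_{n-1}-\phi_n]^+\label{eq:static}\\
\text{Subject to}\quad&\eta\le\phi_n\le c_n-\eta\quad\text{for all }n.\notag
\end{align}
Averaging \eqref{eq:queue} over time shows that every policy with $\bar Q<\infty$ has $\bar d\ge d^*(0)$. If $m_n=m$ and $c_n=c$ for all $n$, then $d^*(c/2)=[m]^+$. This is the least loss possible even with one shared queue.

\section{Dynamic Algorithm}\label{sec:alg}

\subsection{The Square Rule}

The only parameter of the rule is the buffer size $B\ge4$.

\begin{definition}
Under the \emph{square rule}, on every slot each device $n$ independently sets
\[
R_n(t)=\begin{cases}C_n(t)&\text{with probability }(Q_n(t)/B)^2,\\0&\text{otherwise.}\end{cases}
\]
It discards only the data that would take its queue above $B$, and it leaves its uplink unused only for lack of data.
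\end{definition}

Thus $Q_n(t)\le B$ at all times. For $q\in[0,B]^N$ define
\begin{gather*}
f_n(q_n)=c_n(q_n/B)^2,\\
\Phi(q)_n=q_n-f_n(q_n)+f_{n-1}(q_{n-1}).
\end{gather*}
Under the square rule,
\begin{equation}\label{eq:dyn}
Q(t+1)=\operatorname{clip}_{[0,B]}\big(\Phi(Q(t))+m+\xi(t)\big),
\end{equation}
where clipping is by coordinates, $D_n(t)$ is the amount clipped at $B$, and $\xi(t)$ has mean zero given the past.

\subsection{Mean Dynamics}

Fix $\eta>0$ and a minimizer $\phi$ of \eqref{eq:static}, and put $g_n=\phi_n-\phi_{n-1}$. These are used only in the analysis. Note that
\begin{equation}\label{eq:mg}
\textstyle\sum_n[m_n-g_n]^+=Nd^*(\eta).
\end{equation}
Call a solution of $q(t+1)=\Phi(q(t))+g$ \emph{free}. For $0\le r\le\eta$ define the band
\[
\band(r)=\{q\in[0,B]^N:|f_n(q_n)-\phi_n|\le r\text{ for all }n\}.
\]
The single point of $\band(0)$ is denoted by $q^*$. The first lemma collects standard properties of monotone conservative schemes \cite{CM}.

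\begin{lemma}\label{lem:mono}
(a) For $q,q'\in[0,B]^N$,
\[
\textstyle\sum_n[\Phi(q)_n-\Phi(q')_n]^+\le\sum_n[q_n-q'_n]^+.
\]
(b) A free solution that starts in $\band(r)$ stays in $\band(r)$.

(c) If $q\in\band(\eta/2)$, then $\eta B/4\le q_n\le B-\eta B/4$ for all $n$.
\end{lemma}

\begin{IEEEproof}
We have
\begin{equation}\label{eq:slope}
f_n(q_n)-f_n(q'_n)=a_n(q_n-q'_n),\quad0\le a_n\le\frac2B\le\frac12.
\end{equation}
So $\Phi(q)-\Phi(q')$ is obtained from $q-q'$ by a nonnegative matrix whose columns sum to one. This proves (a) and shows that $\Phi$ preserves order. The band $\band(r)$ consists of the points between $q^-$ and $q^+$, where $f_n(q_n^\pm)=\phi_n\pm r$. Both are fixed points of $\Phi+g$, which proves (b). In (c), $f_n(q_n)$ is at least $\eta/2$ away from both $f_n(0)$ and $f_n(B)$, so \eqref{eq:slope} applies.
\end{IEEEproof}

The next lemma is where the square is used. It says that, whatever the initial state, the relay rates of a free solution soon become unable to fall quickly. It is a discrete form of Oleinik's one-sided estimate \cite{Oleinik}. Taking differences in time rather than in space lets it hold for unequal devices.

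\begin{lemma}\label{lem:ole}
Every free solution with $q(0)\in\band(\eta)$ satisfies, for all $n$ and $t\ge0$,
\[
z_n(t)\triangleq f_n(q_n(t+1))-f_n(q_n(t))\ge-\frac4{t+4}.
\]
\end{lemma}

\begin{IEEEproof}
Let $y_n(t)=q_n(t+1)-q_n(t)$. The recursion gives
\[
y_n(t+1)=y_n(t)+z_{n-1}(t)-z_n(t).
\]
Put $a=f_n'(q_n(t+1))\in[0,1/2]$. Since $f_n$ is quadratic,
\[
z_n(t)=ay_n(t)-c_ny_n(t)^2/B^2,\quad z_n(t+1)\ge ay_n(t+1).
\]
Also $|z_n(t)|\le2c_n|y_n(t)|/B$ and $c_n\le1$, so $c_ny_n(t)^2/B^2\ge z_n(t)^2/4$. Together these give
\[
z_n(t+1)\ge(1-a)z_n(t)+\tfrac14z_n(t)^2+az_{n-1}(t).
\]
The function $(1-a)z+z^2/4$ is nondecreasing for $z\ge-1$. Hence, if all $z_n(t)\ge-M$ with $0<M\le1$, then all $z_n(t+1)\ge-(M-M^2/4)$. We can take $M=1$ at $t=0$, and each step raises $1/M$ by at least $1/4$.
\end{IEEEproof}

\subsection{Persistent Errors in the Relay Rates}

Now let every relay rate carry an arbitrary error of size $\theta$ on every slot. The contraction in Lemma~\ref{lem:mono} alone would let the effect grow linearly in time. The next lemma shows that it grows only logarithmically.

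\begin{lemma}\label{lem:reg}
Let $k\ge1$ be an integer, $T=2^k$ and $\theta=(\eta/(20k))^2$. Let $q(0)=q^*$, and for $0\le t<T$ let
\begin{align*}
q_n(t+1)&=q_n(t)+g_n+j_{n-1}(t)-j_n(t),\\
j_n(t)&=f_n(q_n(t))+e_n(t),\qquad|e_n(t)|\le\theta.
\end{align*}
Then $q(t)\in\band(\eta/2)$ for all $0\le t\le T$.
\end{lemma}

\begin{IEEEproof}
Use induction on $t$. Suppose the claim holds before slot $t$, where $1\le t\le T$. By Lemma~\ref{lem:mono}(b), $q(t)$ is within $2\theta$ in each coordinate of a point of $\band(\eta/2)$. Lemma~\ref{lem:mono}(c) and \eqref{eq:slope} then give $q(t)\in\band(\eta)$.

The state $q(t)$ does not depend on the errors from slot $t$ on, so set these to zero. For $s<0$, set $q(s)=q^*$ and $e(s)=0$. This gives a trajectory on all integer times that stays in $\band(\eta)$.

\emph{Comparison with free solutions.} Let $q^\circ$ be the free solution that agrees with $q$ at a time $s_0$. Put
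\[
w_n(s)=\sum_{r=s_0}^{s-1}\big(j_n(r)-f_n(q_n^\circ(r))\big).
\]
Then $q_n(s)-q_n^\circ(s)=w_{n-1}(s)-w_n(s)$. By \eqref{eq:slope}, $w_n(s+1)$ is $e_n(s)$ plus a convex combination of $w_n(s)$ and $w_{n-1}(s)$. Therefore
\begin{equation}\label{eq:w}
\max_n|w_n(s)|\le\sum_{r=s_0}^{s-1}\max_n|e_n(r)|.
\end{equation}

Fix $n$, and let $\bar j[s,s')$ be the average of $j_n-\phi_n$ over slots $s,\dots,s'-1$. Taking $s_0$ far in the past makes $q^\circ\equiv q^*$ and $|w_n|\le\theta T$. Hence
\begin{equation}\label{eq:top}
|\bar j[s,s+T)|\le2\theta\quad\text{for all }s.
\end{equation}

\emph{One scale.} Fix $s$ and $\tau\ge1$. Take $L=\lceil\theta^{-1/2}\rceil+1$ and $s_0=s-L\tau$. From slot $s-\tau$ on, Lemma~\ref{lem:ole} shows that $f_n(q_n^\circ)$ falls by at most $4/((L-1)\tau)$ per slot. Its average on $[s,s+\tau)$ is thus at least its average on $[s-\tau,s)$ minus $4/(L-1)$. By \eqref{eq:w},
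\[
|w_n(s+\tau)-2w_n(s)+w_n(s-\tau)|\le4L\theta\tau.
\]
Since $4/(L-1)+4L\theta\le16\sqrt\theta$, it follows that
\begin{equation}\label{eq:scale}
\bar j[s,s+\tau)\ge\bar j[s-\tau,s)-16\sqrt\theta.
\end{equation}

\emph{All scales.} Splitting a window into halves and using \eqref{eq:scale} gives
\begin{align*}
\bar j[t,t+\tau)&\le\bar j[t,t+2\tau)+8\sqrt\theta,\\
\bar j[t+1-\tau,t+1)&\ge\bar j[t+1-2\tau,t+1)-8\sqrt\theta.
\end{align*}
Apply these for $\tau=1,2,4,\dots,T/2$, and finish with \eqref{eq:top}. Both chains start from $\bar j[t,t+1)=f_n(q_n(t))-\phi_n$. So
\[
|f_n(q_n(t))-\phi_n|\le2\theta+8k\sqrt\theta\le10k\sqrt\theta=\eta/2.
\]
\end{IEEEproof}

\section{Loss and Quality Bounds}\label{sec:perf}

\begin{theorem}\label{thm:ring}
Suppose Assumption~\ref{as:ind} holds, $0<\eta\le\min_nc_n/2$ and $0<\epsilon\le1/2$. There is an absolute constant $\kappa$ such that the square rule with
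\[
B=\frac{\kappa}{\eta^4}\ln^6\!\Big(\frac1{\eta\epsilon}\Big)\Big(1+\frac1{N\epsilon}\Big)
\]
has $\bar d\le d^*(\eta)+\epsilon$.
\end{theorem}

For identical devices with fixed $c>0$ and $N\ge1/\epsilon$, buffers of size $O(\log^6(1/\epsilon))$ therefore come within $\epsilon$ of the least possible loss, at every load. Theorem~\ref{thm:ring} follows from the next lemma, which is also used for general graphs.

\begin{lemma}\label{lem:main}
Let $Q(t)$ obey \eqref{eq:dyn}, and let $\eta,\epsilon$ be as above. Suppose that for some $\sigma\ge1$ and every finitely supported deterministic array $\psi$,
\begin{equation}\label{eq:subg}
\E\exp\Big(\sum_{t,n}\psi_n(t)\xi_n(t)\Big)\le\exp(\sigma^2\|\psi\|^2).
\end{equation}
Let $k=\lceil\log_2(2B/\epsilon)\rceil$. If
\begin{equation}\label{eq:B}
B\ge10^8\sigma^2\eta^{-4}k^6\big(1+1/(N\epsilon)\big),
\end{equation}
then $\bar d\le d^*(\eta)+\epsilon$.
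\end{lemma}

\subsection{Proof of Lemma \ref{lem:main}}

Take $T=2^k$ and $\theta$ as in Lemma~\ref{lem:reg}, so that $2B/\epsilon\le T<4B/\epsilon$. Consider any frame of $T$ slots, and number its slots from $0$.

\subsubsection{Splitting the noise}

We write the noise as a change in backlog plus a flow, both small. Each unit of noise is spread slowly over a growing interval of devices. Let $K=\lceil32\sigma^2k^2/\theta^2\rceil$, and let $u_i$ be the uniform distribution on devices $0,\dots,i-1$. For $1\le i<N$ and $(i-1)K\le s<iK$, put
\begin{align*}
b_s&=u_i+(s/K-i+1)(u_{i+1}-u_i),\\
h_s(n)&=\frac{n+1}{Ki(i+1)}\quad\text{for }0\le n<i,
\end{align*}
with $h_s(n)=0$ for other $n$. For $s\ge(N-1)K$, put $b_s=u_N$ and $h_s=0$. Then
\[
b_{s+1}(n)=b_s(n)+h_s(n-1)-h_s(n).
\]
In stage $i$ we have $\|b_s\|^2\le1/i$ and $\|h_s\|^2\le1/(K^2i)$. Since $\sum_{i\le T}1/i\le2k$,
\begin{equation}\label{eq:energy}
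\sum_{s<T}\|b_s\|^2\le2kK+\frac TN,\qquad\sum_{s<T}\|h_s\|^2\le\frac{2k}K.
\end{equation}
With $*$ denoting convolution on the cycle, define
\[
X(t)=\sum_{s<t}b_{t-1-s}*\xi(s),\quad J(t)=\sum_{s<t}h_{t-1-s}*\xi(s).
\]
Because $b_0$ is the unit mass at $0$,
\begin{equation}\label{eq:split}
\xi_n(t)=X_n(t+1)-X_n(t)+J_n(t)-J_{n-1}(t).
\end{equation}

Let $G=\sum\psi_n(t)\xi_n(t)$ with $\|\psi\|^2\le v$. By \eqref{eq:subg} and the Chernoff bound, $\Pr[|G|>x]\le2e^{-x^2/(4\sigma^2v)}$. Integrating the tail shows that
\begin{equation}\label{eq:tail}
x^2\ge4\sigma^2vk\quad\Longrightarrow\quad\E[|G|-x]^+\le xe^{-k}\le x/T.
\end{equation}
By \eqref{eq:energy} and the choice of $K$, this applies to $J_n(t)$ with $x=\theta/2$. It applies to $X_n(t)$ with $x=\theta B/4$ provided that
\[
B^2\ge\frac{128\sigma^2k^2K}{\theta^2}+\frac{64\sigma^2kT}{N\theta^2}.
\]
Each term on the right is at most $B^2/2$. This follows from \eqref{eq:B}, using $K\le33\sigma^2k^2/\theta^2$, $\theta^{-2}=160000k^4/\eta^4$ and $T<4B/\epsilon$.

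Let $\hat X$ and $\hat J$ be $X$ and $J$ clipped to $[-\theta B/4,\theta B/4]$ and $[-\theta/2,\theta/2]$. Define $\hat\xi$ from them by \eqref{eq:split}. Then \eqref{eq:tail} gives
\begin{equation}\label{eq:resid}
\E|\xi_n(t)-\hat\xi_n(t)|\le(\theta B/2+\theta)/T\le B/T.
\end{equation}

\subsubsection{A trajectory that never overflows}

Run the recursion of Lemma~\ref{lem:reg} with the errors
\[
e_n(t)=f_n\big(q_n(t)+\hat X_n(t)\big)-f_n(q_n(t))-\hat J_n(t).
\]
These are valid by induction. If $q(t)\in\band(\eta/2)$, then Lemma~\ref{lem:mono}(c) places
\[
\hat Q(t)\triangleq q(t)+\hat X(t)
\]
in $[0,B]^N$, and \eqref{eq:slope} gives $|e_n(t)|\le\theta$. Lemma~\ref{lem:reg} then gives $q(t+1)\in\band(\eta/2)$. So $\hat Q(t)\in[0,B]^N$ for all $t\le T$. Substituting the definitions yields
\begin{equation}\label{eq:hatQ}
\hat Q(t+1)=\Phi(\hat Q(t))+g+\hat\xi(t).
\end{equation}

\subsubsection{Counting the discarded data}

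Let $Y(t)=\sum_n[Q_n(t)-\hat Q_n(t)]^+$. For any real $x$ and any $\hat x\in[0,B]$,
\[
[x-\hat x]^+=[\operatorname{clip}_{[0,B]}(x)-\hat x]^++[x-B]^+.
\]
Apply this to \eqref{eq:dyn} and \eqref{eq:hatQ}, and use Lemma~\ref{lem:mono}(a) and \eqref{eq:mg}:
\begin{multline*}
Y(t+1)+\textstyle\sum_nD_n(t)\\
\le Y(t)+Nd^*(\eta)+\textstyle\sum_n|\xi_n(t)-\hat\xi_n(t)|.
\end{multline*}
Sum over the frame and take expectations. Since $Y(0)\le NB$, \eqref{eq:resid} gives
\[
\frac1{NT}\sum_{t<T}\sum_n\E[D_n(t)]\le d^*(\eta)+\frac{2B}T\le d^*(\eta)+\epsilon.
\]
This holds on every frame, which proves Lemma~\ref{lem:main}.

\subsection{Proof of Theorem \ref{thm:ring}}\label{sec:hoeff}

Given the past, the net input to the queues on slot $t$ is a sum of independent vectors, one for each device. The vector of device $n$ places at most one unit of data in queues $n$ and $n+1$, and offers at most one unit of service. So its inner product with $\psi(t)$ lies in $[-2M_n,2M_n]$, where $M_n$ is the largest magnitude of $\psi(t)$ on the queues that device $n$ can affect.

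By Hoeffding's lemma, the conditional mean of $\exp(\sum_n\psi_n(t)\xi_n(t))$ is at most $\exp(2\sum_nM_n^2)$. Each queue is affected by two devices, so $\sum_nM_n^2\le2\|\psi(t)\|^2$. Iterating over the slots proves \eqref{eq:subg} with $\sigma^2=4$.

For the stated $B$ we have $k=O(\ln(1/(\eta\epsilon))+\ln\kappa)$. Hence \eqref{eq:B} holds when $\kappa$ is a large enough absolute constant, and Lemma~\ref{lem:main} applies.

\subsection{General Graphs and Information Quality}\label{sec:graph}

Now let the relay links form a connected undirected graph of maximum degree $\Delta$. Each device observes a local state, consisting of its format options, its uplink rate and the capacities of its outgoing relay links. These states are i.i.d.\ over slots and independent across devices. Report sizes and uplink rates are at most one.

A \emph{baseline} is a stationary randomized rule by which each device, using only its local state and private randomness, selects a format and divides the data among its own uplink queue and those of its neighbors. Let $y$ be the mean quality per device of the selected formats.

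\begin{assumption}\label{as:graph}
(i) Under the baseline, the mean input of each uplink queue is at most its mean uplink rate. Equality is allowed.

(ii) There is a spanning tree and a $\gamma>0$ with the following property. For each tree link, in each direction, the smaller of the sender's retained new data and the link's unused capacity has mean at least $\gamma$.

(iii) Discarding $x$ data reduces quality by at most $\rho x$.
\end{assumption}

Part (iii) holds, for example, when data comes in packets of a fixed size and each lost packet spoils at most one report of bounded quality.

\begin{theorem}\label{thm:graph}
Under Assumption~\ref{as:graph}, for every $0<\epsilon\le1/2$ there is a two-hop policy that exchanges no backlog information, has time-averaged quality at least $y-\rho\epsilon$ per device, and never stores more than
\[
O\Big(\frac{\Delta^6}{\gamma^4}\ln^6\!\Big(\frac{\Delta}{\gamma\epsilon}\Big)\Big(1+\frac1{N\epsilon}\Big)\Big)
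\]
data at any device. The implied constant is absolute.
\end{theorem}

\begin{IEEEproof}
Take a closed walk that crosses each tree edge once in each direction. It makes $N'=2(N-1)$ visits, at most $\Delta$ of them to any one device. Give each visit its own queue of size $B$. These queues form a directed cycle.

On each slot, every device runs the baseline and picks one of its queues uniformly at random. That queue gets the retained new data and the uplink opportunity. It applies the square rule on its outgoing tree link, with $C$ equal to the quantity in Assumption~\ref{as:graph}(ii). Data relayed by the baseline joins a queue of the receiving device, chosen uniformly by the sender. Only new data is relayed, so paths have at most two hops.

The $N'$ queues obey \eqref{eq:dyn}, with $m_n\le0$ and $\gamma/\Delta\le c_n\le1$ for each of them. Taking all $\phi_n$ equal to $\eta=\gamma/(2\Delta)$ shows that $d^*(\eta)=0$. Each queue is affected by at most $\Delta+1$ devices, so the argument of Sec.~\ref{sec:hoeff} gives \eqref{eq:subg} with $\sigma^2=2(\Delta+1)$. Apply Lemma~\ref{lem:main} with $\epsilon/2$ in place of $\epsilon$. Since $N\le N'\le2N$, the loss per device is at most $\epsilon$. Each device stores at most $\Delta B$, which has the stated order.
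\end{IEEEproof}

In particular, if a quality-optimal baseline satisfies Assumption~\ref{as:graph}, the policy is within $\rho\epsilon$ of the optimal quality. Choosing the baseline can require statistics, while the square rule does not.

\section{Limits of Other Policies}\label{sec:limits}

The converses use the following \emph{reference ring}. Each $A_n(t)$ is $0$ or $1$ with equal probability, $C_n(t)=A_n(t)$, and $U_n(t)=1/2$. Theorem~\ref{thm:ring} applies with $\eta=1/4$ and $d^*(\eta)=0$.

Competing policies are given more freedom than the square rule. They can relay any stored data, in either direction and over any number of hops. With $\zeta_n(t)=A_n(t)-1/2$ and net flow $F_n(t)$ from $n$ to $n+1$, we require only that $Q,D,I\ge0$ and
\begin{multline}\label{eq:gen}
Q_n(t+1)=Q_n(t)+\zeta_n(t)\\
+F_{n-1}(t)-F_n(t)-D_n(t)+I_n(t).
\end{multline}
A sum $S$ of $M$ distinct variables $\zeta_n(t)$ is symmetric and has $\E S^4\le3(\E S^2)^2$. H\"older's inequality then gives
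\begin{equation}\label{eq:khin}
\E[S]^+=\tfrac12\E|S|\ge\sqrt M/8.
\end{equation}
Below, $\epsilon_0$ and $\kappa_0$ are small positive absolute constants.

\subsection{All Policies}

\begin{theorem}\label{thm:all}
On the reference ring, consider any policy with $|F_n(t)|\le1$. It may be centralized and may know the entire future. If $\bar d\le\epsilon\le\epsilon_0$, then
\[
\bar Q\ge\kappa_0\Big(\ln^{3/2}(1/\epsilon)+\frac1{N\epsilon}\Big).
\]
\end{theorem}

The exponent $3/2$ comes from planar matching. The second part of the proof adapts the triangle construction of Shor \cite{Shor}; see also \cite{LS}.

\subsubsection{The shared-queue term}

Sum \eqref{eq:gen} over all devices and over $\tau$ consecutive slots. The positive part of the total noise is at most the final backlog plus the discarded data. Use \eqref{eq:khin} and average over the starting slot to get
\[
\bar Q\ge\tfrac18\sqrt{\tau/N}-\epsilon\tau.
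\]
If $256N\epsilon^2\le1$, the choice $\tau=\lfloor1/(256N\epsilon^2)\rfloor$ gives $\bar Q\ge1/(400N\epsilon)$. The same argument for single devices shows that $\bar Q=\Omega(1/\epsilon)$ without relaying.

\subsubsection{The logarithmic term}

Let $s$ and $\delta$ be positive integers with $W=8^s\le\min[N,1/\epsilon]$, and put $H=2\delta W$. Take $W$ consecutive devices and $H$ consecutive slots, both numbered from $0$. For any integers $t_n\in[0,H]$, possibly random, let $\mathcal R$ be the set of cells $(t,n)$ with $0\le n<W$ and $t_n\le t<H$. Sum \eqref{eq:gen} over $\mathcal R$, and drop the nonnegative terms $Q_n(t_n)$ and $I_n(t)$:
\begin{multline}\label{eq:region}
\sum_{\mathcal R}\zeta\le\sum_{n<W}Q_n(H)+\sum_{n<W-1}|t_{n+1}-t_n|\\
+2H+\sum_{t<H}\sum_{n<W}D_n(t).
\end{multline}

We choose the boundary $t_0,\dots,t_W$ to make the left side large. Start with $t_n=\delta W$ for all $n$. For $w=8^s,8^{s-1},\dots,8$ in turn, divide $[0,W]$ into intervals of length $w$, and treat each interval as follows. Its \emph{core} is the set of cells $(t,n)$ with $n$ among its middle $w/2$ devices and
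\[
t_n-\delta w/8\le t<t_n+\delta w/8.
\]
Its \emph{tent} at $n$ is $\delta$ times the distance from $n$ to the nearer end of the interval. Subtract the tent from the boundary if the noise in the core has positive sum, and add it otherwise.

The tent is at least $\delta w/4$ on the middle devices. Later steps move the boundary by at most $\delta w/14$ in total, and later cores extend at most $\delta w/64$ from the boundary. Since $1/14+1/64<1/8$, all cores are disjoint. For the same reason, the final region $\mathcal R$ contains a core if its sum is positive and misses it otherwise. The boundary and the cores stay within the $H$ slots.

Each core consists of $\delta w^2/8$ cells that were not examined before. Given everything examined, the remaining cells have mean zero. By \eqref{eq:khin}, each core contributes at least $w\sqrt\delta/24$ in expectation, so
\[
\textstyle\E\sum_{\mathcal R}\zeta\ge sW\sqrt\delta/24.
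\]
The increments $t_{n+1}-t_n$ are a sum of $s$ sequences with values $\pm\delta$, one for each $w$. These are orthogonal whatever signs were chosen, because each sums to zero on intervals where the coarser ones are constant. The Cauchy--Schwarz inequality gives $\sum_n|t_{n+1}-t_n|\le W\delta\sqrt s$.

Take expectations in \eqref{eq:region}, average over the position of the window in space and time, and divide by $W$. Since $\epsilon W\le1$,
\[
\bar Q\ge s\sqrt\delta/24-\delta\sqrt s-6\delta.
\]
For large $s$, the choice $\delta=\lfloor s/48^2\rfloor$ gives $\bar Q=\Omega(s^{3/2})$.

If $N\le\epsilon^{-1/2}$, the shared-queue term dominates and proves the theorem. Otherwise $s$ can be taken of order $\ln(1/\epsilon)$. In that case the shared-queue bound either applies too, or $1/(N\epsilon)<256\epsilon$ is negligible. This proves Theorem~\ref{thm:all}.

\subsection{Balancing Rules and Linear Rules}

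\begin{theorem}\label{thm:bal}
On the reference ring with any $N\ge3$, consider a causal policy whose flows have one of these forms:

(a) $F_n(t)=\beta_n(Q_n(t)-Q_{n+1}(t))$, where each $\beta_n$ is nondecreasing and $1/2$-Lipschitz;

(b) $F_n(t)=aQ_n(t)$ for a constant $a\in[0,1]$.

Its discarding and idling decisions are otherwise arbitrary. If $\bar d\le\epsilon\le\epsilon_0$, then
\[
\bar Q\ge\kappa_0\,\epsilon^{-1/3}/\ln(1/\epsilon).
\]
\end{theorem}

With one queue per device and real-valued data, the relay rule of \cite{SN} sends half of the backlog difference, clipped to the link capacity. This has form (a). Form (b) shows that one-way relaying is not enough without a nonlinearity. The theorem does not cover discontinuous rules such as max-weight, or the three-queue implementation in \cite{SN}.

\subsubsection{Removing the discards}

Fix a starting slot, numbered $0$, and a large integer $\tau$. Let $q(t)\in\mathbb R^N$ follow \eqref{eq:gen} from $q(0)=Q(0)$, with the same flow rule but with $D=I=0$.

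Under either rule, the flows transform the difference of two states by a nonnegative matrix whose columns sum to one. Thus $\sum_n[q_n-Q_n]^+$ grows by at most $\sum_nD_n(t)$ on slot $t$. Also $\E\sum_nq_n(\tau)=\E\sum_nQ_n(0)\ge0$. Hence
\begin{equation}\label{eq:free}
\frac12\E\sum_n|q_n(\tau)|\le\E\sum_nQ_n(\tau)+\E\sum_{t<\tau}\sum_nD_n(t).
\end{equation}

\subsubsection{A unit of noise spreads slowly}

Change one variable $\zeta_n(t)$ from $-1/2$ to $1/2$. The resulting change $w$ in $q$ is nonnegative and has total mass one. Put $\ell=\lceil\sqrt\tau\ln\tau\rceil$. We claim that at slot $\tau$ at least half of the mass is within distance $\ell$ of a deterministic center. The center is $n$ in case (a), and $n+\lfloor a(\tau-1-t)\rfloor$ in case (b).

In case (b) the mass has a binomial distribution, and Chebyshev's inequality proves the claim. In case (a) we use Davies' method of exponential weights \cite{Davies}. Unroll the cycle onto $\mathbb Z$, with the unit mass starting at $0$. One step has the form
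\[
w_i'=w_i-a_i(w_i-w_{i+1})+a_{i-1}(w_{i-1}-w_i),
\]
with time-varying coefficients $a_i\in[0,1/2]$. For $|\alpha|\le1$, put $\nu=\sinh(\alpha/2)$ and
\begin{gather*}
v_i=e^{\alpha i}w_i,\qquad G_i=a_i(e^{\alpha/2}v_i-e^{-\alpha/2}v_{i+1}),\\
P_i=e^{-\alpha/2}G_i-e^{\alpha/2}G_{i-1},\qquad Z_i=G_i+G_{i-1}.
\end{gather*}
Then $v'=v-P$. Summation by parts and $a_i\le1/2$ give
\begin{align*}
\langle v,P\rangle&\ge2\|G\|^2-2\nu\langle v,Z\rangle,\\
\|P\|^2&=(4+4\nu^2)\|G\|^2-\|Z\|^2.
\end{align*}
Now $4\nu\langle v,Z\rangle-\|Z\|^2\le4\nu^2\|v\|^2$ and $\|G\|\le\cosh(\alpha/2)\|v\|$. Therefore
\[
\|v'\|^2\le(1+4\nu^2)\|v\|^2+4\nu^2\|G\|^2\le e^{3\alpha^2}\|v\|^2.
\]
Taking $\alpha=\pm\tau^{-1/2}$ shows that $w_i\le e^{3/2}e^{-|i|/\sqrt\tau}$ for up to $\tau$ steps. The mass beyond distance $\ell$ is then at most $9\tau^{-1/2}$, which proves the claim for large $\tau$.

\subsubsection{Fluctuations}

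Suppose $N\ge3\ell$. Let $\Gamma$ be the sum of $q_n(\tau)$ over $3\ell$ consecutive devices. Let $S$ be the sum of the $\ell\tau$ noise variables whose centers lie among the middle $\ell$ of these devices.

Condition on $Q(0)$ and on the other noise variables. By causality, the variables in $S$ remain independent and fair. By the claim, $\Gamma-S/2$ is nondecreasing in each of them. Harris's inequality \cite{Harris} says that nondecreasing functions of independent variables have nonnegative covariance. Since $\E[\operatorname{sgn}S]=0$,
\[
\E|\Gamma|\ge\E[\Gamma\operatorname{sgn}S]\ge\tfrac12\E|S|\ge\sqrt{\ell\tau}/8.
\]
Averaging over the position of the window gives
\[
\frac1N\sum_n\E|q_n(\tau)|\ge\frac1{24}\sqrt{\tau/\ell}.
\]
If $N<3\ell$, the same bound follows by taking $\Gamma$ and $S$ over the whole ring.

Substitute this into \eqref{eq:free} and average over the starting slot:
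\[
\bar Q+\epsilon\tau\ge\tfrac1{48}\sqrt{\tau/\ell}=\Omega\big(\tau^{1/4}/\sqrt{\ln\tau}\big).
\]
Choose $\tau=\lfloor\epsilon^{-4/3}/\ln^2(1/\epsilon)\rfloor$. The right side is then $\Omega(\epsilon^{-1/3}/\ln(1/\epsilon))$, and $\epsilon\tau$ is smaller by a factor of order $\ln(1/\epsilon)$. This proves Theorem~\ref{thm:bal}.

\section{Conclusion}\label{sec:conc}

Independent devices with spare relay capacity can be pooled, up to a polylogarithmic factor in buffer size, by a two-hop rule in which each device looks only at its own queue. On a large critically loaded ring this rule needs polylogarithmic buffers, while Lipschitz balancing and linear forwarding need polynomial backlog. The gain comes from combining a fixed direction of relaying with a strictly convex rate.

The results are asymptotic, and the constants have not been optimized. The exponent of the logarithm is not settled either. For $N\ge1/\epsilon$, the best exponent on the reference ring lies between $3/2$ and $6$, and it may be larger for message-free rules than for centralized ones.

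\begin{thebibliography}{99}

\bibitem{SN} S. Supittayapornpong and M. J. Neely, ``Quality of information maximization for wireless networks via a fully separable quadratic policy,'' arXiv preprint, Nov. 2012.

\bibitem{NeelyBook} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{JG} W. C. Jordan and S. C. Graves, ``Principles on the benefits of manufacturing process flexibility,'' \emph{Management Science}, 1995.

\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, 1992.

\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Information Theory}, 2002.

\bibitem{NeelyFast} M. J. Neely, ``Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks,'' \emph{IEEE J. Selected Areas in Communications}, 2006.

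\bibitem{Floating} S. Supittayapornpong and M. J. Neely, ``Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers,'' arXiv:1501.03457, 2015.

\bibitem{SWZ} C. Shi, Y. Wei, and Y. Zhong, ``Process flexibility for multiperiod production systems,'' \emph{Operations Research}, 2019.

\bibitem{TX} J. N. Tsitsiklis and K. Xu, ``Flexible queueing architectures,'' \emph{Operations Research}, 2017.

\bibitem{PTW} Y. Peres, K. Talwar, and U. Wieder, ``Graphical balanced allocations and the $(1+\beta)$-choice process,'' \emph{Random Structures \& Algorithms}, 2015.

\bibitem{ANS} D. Alistarh, G. Nadiradze, and A. Sabour, ``Dynamic averaging load balancing on cycles,'' in \emph{Proc. ICALP}, 2020.

\bibitem{BF} N. Bansal and O. N. Feldheim, ``The power of two choices in graphical allocation,'' in \emph{Proc. STOC}, 2022.

\bibitem{DLNO} S. Dobrev, M. Lafond, L. Narayanan, and J. Opatrny, ``Optimal local buffer management for information gathering with adversarial traffic,'' in \emph{Proc. SPAA}, 2017.

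\bibitem{PR} B. Patt-Shamir and W. Rosenbaum, ``The space requirement of local forwarding on acyclic networks,'' in \emph{Proc. PODC}, 2017.

\bibitem{CM} M. G. Crandall and A. Majda, ``Monotone difference approximations for scalar conservation laws,'' \emph{Mathematics of Computation}, 1980.

\bibitem{Oleinik} O. A. Oleinik, ``Discontinuous solutions of non-linear differential equations,'' \emph{Uspekhi Matematicheskikh Nauk}, 1957.

\bibitem{Shor} P. W. Shor, ``The average-case analysis of some on-line algorithms for bin packing,'' \emph{Combinatorica}, 1986.

\bibitem{LS} T. Leighton and P. Shor, ``Tight bounds for minimax grid matching with applications to the average case analysis of algorithms,'' \emph{Combinatorica}, 1989.

\bibitem{Davies} E. B. Davies, ``Explicit constants for Gaussian upper bounds on heat kernels,'' \emph{American J. Mathematics}, 1987.

\bibitem{Harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philosophical Society}, 1960.

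\end{thebibliography}

\end{document}
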